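# MINIMAX UNIFORM ERROR IN FIXED DESIGN REGRESSION WITH POLYNOMIALLY MIXING ERRORS

Claude

*Autonomous unpublished manuscript*

*Key Words:* local polynomial fitting; strong mixing; mean uniform absolute error; minimax lower bound.

## ABSTRACT

We study the mean uniform absolute error in estimating a regression function and its derivatives from a smooth regular design. The function is bounded and has a Lipschitz $p$th derivative. The errors range over the centered strictly stationary processes with a given bound on the $q$th moment and strong mixing coefficients at most $Ak^{-r}$. For all $q>1$ and $r>0$ we find the exact order of the minimax risk, both among linear estimators and among all estimators. Local polynomial fitting attains the first order. It attains the second if and only if $(1-1/q)r/(r+1)\ge (p+2)/(2p+3)$, and otherwise loses a power of the sample size. If $r(1-2/q)>1$, the long-run variance is at most $v$, and the class contains Gaussian white noise of variance $v$, then the minimax constant equals the Gaussian one.

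## 1. INTRODUCTION

Local polynomial fitting is a standard way of estimating a trend observed with dependent noise. Francisco-Fernández and Vilar-Fernández (2001), FV below, obtained its bias, variance and limit law at an interior point of a fixed design. In their results the dependence acts only through the long-run variance $c(\varepsilon)=\sum_{k\in\mathbb Z}Cov(\varepsilon_0,\varepsilon_k)$. Their simulations also assess the estimator by its mean uniform absolute error (MUAE), which their theory does not cover.

For independent Gaussian errors, the optimal uniform rate is due to Stone (1982), and the optimal constant to Korostelev (1993) and Donoho (1994). Under strong mixing, sufficient conditions for uniform rates of kernel and local polynomial estimators are given by Masry (1996), Hansen (2008) and, for fixed designs, Matsuoka and Torrent (2026). These are upper bounds for particular linear smoothers. They leave open how much mixing is necessary, and whether another estimator needs less.

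We answer both questions for polynomial mixing rates in the model of FV,
$$Y_t=m(x_t)+\varepsilon_t,\qquad F(x_t)=\frac{t-1}{n-1},\qquad 1\le t\le n, \tag{1}$$
where $F$ is the distribution function of a smooth positive density $f$ on $[0,1]$ and $\{\varepsilon_t\}$ is strictly stationary with unknown law. Under the hypotheses of the normality theorem of FV, the best linear rate for $m$ with Lipschitz derivative can be arbitrarily close to $n^{-1/3}$, while a nonlinear estimator attains $(\log n/n)^{2/5}$.

Section 2 treats linear estimators. Section 3 gives the minimax rate among all estimators and, under a summability condition, the exact constant. Section 4 contains examples and Section 5 the proofs.

## 2. THE LOCAL POLYNOMIAL ESTIMATOR AND ITS UNIFORM ERROR

### 2.1. The estimator and the assumptions.

Fix integers $0\le j\le p$ and constants $L,A,r>0$ and $1<q<\infty$. Write $\beta=p+1$, and let $\|\cdot\|$ be the supremum norm on $[0,1]$. The following assumptions hold throughout.

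**H.1.** The density $f$ is positive and belongs to $C^p[0,1]$.

**H.2.** The function $m$ belongs to the class $\mathcal M$ of functions with $\|m\|\le L$ whose $p$th derivative is $L$-Lipschitz.

**H.3.** The errors belong to the class $\mathcal E$ of strictly stationary processes with
$$E\varepsilon_0=0,\qquad E|\varepsilon_0|^q\le A,\qquad \alpha(k)\le Ak^{-r}\quad(k\ge1).$$
Here $\alpha(k)$ is the supremum of $|P(B\cap B')-P(B)P(B')|$ over $B\in\sigma(\varepsilon_t,t\le0)$ and $B'\in\sigma(\varepsilon_t,t\ge k)$.

The minimax MUAE for the $j$th derivative is
$$R_n=\inf_{\hat m_j}\ \sup_{m\in\mathcal M,\ \varepsilon\in\mathcal E}E\|\hat m_j-m^{(j)}\|. \tag{2}$$
We write $R_n^{lin}$ when the infimum is restricted to linear estimators $\sum_t w_t(x)Y_t$ with nonrandom weights.

The local polynomial estimator $\hat m_{j,h}(x)$ is $j!\,\hat a_j$, where $(\hat a_0,\dots,\hat a_p)$ minimizes
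$$\sum_{t=1}^n\Big(Y_t-\sum_{i=0}^p a_i(x_t-x)^i\Big)^2K\Big(\frac{x_t-x}{h}\Big).$$
The kernel $K$ is a symmetric Lipschitz probability density supported in $[-1,1]$.

### 2.2. The best linear rate.

Put
$$\gamma=\Big(1-\frac1q\Big)\frac r{r+1},\qquad \psi_n=\Big(\frac{\log n}n\Big)^{\frac{\beta-j}{2\beta+1}},\qquad h_n=\max\Big\{\Big(\frac{\log n}n\Big)^{\frac1{2\beta+1}},\ n^{-\frac\gamma{\beta+1}}\Big\}.$$
Thus $\psi_n$ is Stone's rate. The inequality $\gamma>1/2$ is equivalent to $r(1-2/q)>1$, which is the summability condition in assumption A.5 of FV for polynomial rates.

Let $S_n=\varepsilon_1+\dots+\varepsilon_n$, and let $\Omega_{n,N}$ be the largest absolute value of a sum of at most $N$ consecutive terms of $\varepsilon_1,\dots,\varepsilon_n$.

**PROPOSITION 1.** Uniformly over $\mathcal E$:

(a) $E\Omega_{n,N}=O(nh_n^{\beta+1})$ if $nh_n\le N=O(nh_n)$;

(b) $E|S_n|=O(n^{1-\gamma}+\sqrt{n\log n})$;

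(c) if $\gamma>1/2$, then $P(|S_n|>\sqrt n\log n)=O(n^{-c})$ for some $c>0$.

These bounds are variants of the Fuk–Nagaev inequalities of Rio (2017, Chapter 6), and we prove them by his method. Part (a) gives the upper bound in the next theorem.

**THEOREM 1.** Under H.1–H.3,
$$R_n^{lin}\asymp \psi_n+n^{-\gamma(\beta-j)/(\beta+1)},$$
and $\hat m_{j,h_n}$ attains this order.

Linear estimators therefore reach Stone's rate exactly when $\gamma\ge(\beta+1)/(2\beta+1)$. Formally setting $r=\infty$ gives $q\ge2+1/\beta$, the sufficient condition of Chen and Christensen (2015) for series estimators with martingale difference errors.

The loss persists for a single error process. It also persists for every choice of a global bandwidth in the usual range, including plug-in choices.

**THEOREM 2.** Under H.1–H.3 there is $c>0$ such that the following hold for all large $n$.

(a) For one process in $\mathcal E$, not depending on $n$, every linear estimator satisfies
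$$\sup_{m\in\mathcal M}E\|\hat m_j-m^{(j)}\|\ge c\,(n^{-\gamma}\log^{-4}n)^{(\beta-j)/(\beta+1)}.$$

(b) If $h_n^-\le h_n^+$, $nh_n^-\to\infty$ and $h_n^+\to0$, then
$$\sup_{m\in\mathcal M,\ \varepsilon\in\mathcal E}E\inf_{h_n^-\le h\le h_n^+}\|\hat m_{j,h}-m^{(j)}\|\ge c\,n^{-\gamma(\beta-j)/(\beta+1)}.$$

## 3. NONLINEAR ESTIMATION METHODS

### 3.1. A location statistic.

Call $T:\mathbb R^b\to\mathbb R$ a *location statistic* if it is nondecreasing in each coordinate and $T(y_1+c,\dots,y_b+c)=T(y)+c$. Such a statistic satisfies
$$\min_t z_t\le T(y+z)-T(y)\le\max_t z_t. \tag{3}$$

**PROPOSITION 2.** There are a constant $C_0$ and location statistics $T_b$, depending only on $(q,r,A)$, with the following property. For every process in $\mathcal E$ and every $b\ge C_0$ there is a number $\mu_b$ such that
$$P\Big(|T_b(\varepsilon_1,\dots,\varepsilon_b)-\mu_b|>C_0\sqrt{\log b/b}\Big)\le C_0b^{-r}.$$

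This holds for every $r>0$, even when the variance or the long-run variance is infinite. The center $\mu_b$ is unknown, but by stationarity it is the same in every block of observations.

The statistic is built recursively, like the remedian of Rousseeuw and Bassett (1990). We use winsorized means whose losses of efficiency are summable over the levels. Block medians were used in regression with independent errors by Brown, Cai and Zhou (2008).

### 3.2. The minimax rate.

Divide the sample into $k_b=\lfloor (n-1)/b\rfloor$ consecutive blocks of length $b$, ignoring the remainder. Block $i$ corresponds to the cell $I_i=[x_{(i-1)b+1},x_{ib+1}]$. For a candidate $m_1\in\mathcal M$, let $T_{b,i}(m_1)$ be $T_b$ applied to the residuals $Y_t-m_1(x_t)$ of block $i$.

Let $b$ run over the powers of two that are at least $n(\log n/n)^{1/(2\beta+1)}$. If $k_b\ge2\beta$, put
$$\mathcal C_b=\Big\{m_1\in\mathcal M:\ \max_iT_{b,i}(m_1)-\min_iT_{b,i}(m_1)\le2C_0(b/n)^\beta\Big\},$$
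and otherwise put $\mathcal C_b=\mathcal M$. Choose $\tilde m$ in the smallest nonempty set among $\mathcal D_b=\bigcap_{b'\ge b}\mathcal C_{b'}$. The choice can be made measurably, since $\mathcal M$ is compact in $C^p[0,1]$ and the constraints are continuous. Define
$$\hat m_0=\tilde m+\frac1n\sum_{t=1}^n(Y_t-\tilde m(x_t)),\qquad \hat m_j=\tilde m^{(j)}\quad(j\ge1). \tag{4}$$
Constraining residuals at several scales follows Davies and Kovac (2001). The nested intersection is a device of Devroye et al. (2016).

**THEOREM 3.** Under H.1–H.3,
$$R_n\asymp\psi_n+n^{-\gamma_j},\qquad \gamma_j=\begin{cases}\gamma,&j=0,\\ r,&0<j<p,\\ r/(r+1),&j=p\ge1,\end{cases}$$
and the estimator (4) attains this order.

Since $\gamma_j\ge\gamma$, comparison with Theorem 1 gives the following.

**COROLLARY 1.** Under H.1–H.3, Stone's rate is attainable if and only if $\gamma_j\ge(p+1-j)/(2p+3)$. Local polynomial fitting with bandwidth $h_n$ is minimax in rate if $\gamma\ge(p+2)/(2p+3)$. Otherwise $R_n^{lin}/R_n$ grows at least like a positive power of $n$.

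### 3.3. The exact constant.

Let $f_0=\min f$, and define
$$\kappa=\sup\Big\{G^{(j)}(0):\ \int_{\mathbb R}G^2\le1,\ \ G^{(p)}\text{ is 1-Lipschitz on }\mathbb R\Big\}.$$
This is the optimal recovery constant of Donoho (1994).

**THEOREM 4.** Assume H.1–H.3 and $r(1-2/q)>1$. Let $v>0$ be such that independent $N(0,v)$ errors belong to $\mathcal E$. Let $R_n(v)$ be (2) with the errors restricted by $c(\varepsilon)\le v$. Then
$$R_n(v)\sim\kappa L\left(\frac{2v\log n}{(2\beta+1)L^2f_0\,n}\right)^{\frac{\beta-j}{2\beta+1}}.$$

Gaussian white noise is thus asymptotically least favorable, and the long-run variance governs the best uniform error just as it governs the pointwise variance in FV. The theorem includes the range $1/2<\gamma<(p+2)/(2p+3)$, where no linear estimator attains even the rate.

Our nonlinear estimators use the constants that define the classes. We make no claim about adaptation or computational cost.

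## 4. EXAMPLES

Take $p=1$, the case simulated by FV. Table I lists the exponents $e$ in the rates $n^{-e}$. An asterisk means that the rate is $(\log n/n)^e$.

**TABLE I**

| $(q,r)$ | $\gamma$ | $m$, linear | $m$, all | $m'$, linear | $m'$, all |
|---|---|---|---|---|---|
| $(4,4)$ | 3/5 | 2/5* | 2/5* | 1/5* | 1/5* |
| $(4,3)$ | 9/16 | 3/8 | 2/5* | 3/16 | 1/5* |
| $(4,3/2)$ | 9/20 | 3/10 | 2/5* | 3/20 | 1/5* |
| $(4,1/2)$ | 1/4 | 1/6 | 1/4 | 1/12 | 1/5* |
| $(4,1/5)$ | 1/8 | 1/12 | 1/8 | 1/24 | 1/6 |

With four moments, linear estimators reach Stone's rate exactly when $r\ge4$. For arbitrary estimators the thresholds are $r\ge8/7$ for $m$ and $r\ge1/4$ for $m'$.

If $r(1-2/q)>4$, every process in $\mathcal E$ satisfies assumptions A.3–A.5 of FV for $h\asymp n^{-1/5}$. In their notation, take $\delta=q-2$ and $s_n=\lceil n^{1/5}/\log n\rceil$. In this case $1/2<\gamma<1-1/q$. As $q\downarrow2$, the best linear exponent for $m$ tends to $1/3$, while Theorem 4 continues to apply.

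## 5. PROOFS

The letters $c,C$ denote positive constants that do not depend on $n$, on $m$ or on the error law, and $n$ is large. Call $X_1,\dots,X_J$ *$\alpha$-separated* if the strong mixing coefficient between $\sigma(X_1,\dots,X_{i-1})$ and $\sigma(X_i)$ is at most $\alpha$ for every $i$. We use three standard facts, for which see Rio (2017).

**F.1** (Davydov). If $X,X'$ are $\alpha$-separated and $q>2$, then $|Cov(X,X')|\le8\alpha^{1-2/q}\|X\|_q\|X'\|_q$.

**F.2.** For $k$ of the variables in an $\alpha$-separated sequence, $P(\bigcap\{X_i\in B_i\})\le\prod P(X_i\in B_i)+k\alpha$. If all $|X_i|\le M$, successive conditional quantile transforms give independent $X_i^*$ on an enlarged space, with the laws of the $X_i$ and with $E|X_i-X_i^*|\le4M\alpha$.

**F.3** (Bennett, Bernstein). Let $S$ be a sum of independent centered variables bounded by $M$, with $Var(S)\le w$. Then $P(|S|>y)$ is bounded by each of
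$$2(1+yM/w)^{-y/(2M)}\qquad\text{and}\qquad2\exp\{-y^2/(2w+2My/3)\}.$$

### PROOF OF PROPOSITION 1.

Put $\tau=1/(1-\gamma)=q(r+1)/(q+r)$. For $B\ge1$ let $\ell=\lceil B^{q/(q+r)}\rceil$ and $H=B^{r/(q+r)}$. Then
$$B\le\ell H\le2B,\qquad H\ell^{-r}\le H^{1-q}=B^{1-\tau}.$$
Let $V$ be $1$, $\log(2B)$ or $B^{2-\tau}$ according as $\tau>2$, $\tau=2$ or $\tau<2$.

Let $\bar\varepsilon_t$ be $\varepsilon_t1\{|\varepsilon_t|\le H\}$ minus its mean, so that $E|\varepsilon_t-\bar\varepsilon_t|\le2AB^{1-\tau}$. Let $X_i$ be the sums of the $\bar\varepsilon_t$ over the consecutive complete blocks of length $\ell$ in $\{1,\dots,n\}$. Then
$$|X_i|\le4B,\qquad Var(X_i)\le C\ell V.$$
For $q>2$ the variance bound follows by summing F.1 over lags less than $\ell$. For $q\le2$ it follows from $Var(X_i)\le A\ell^2H^{2-q}$.

Apply F.2 separately to the odd and the even blocks. The total error
$$\Delta=\sum_t|\varepsilon_t-\bar\varepsilon_t|+\sum_i|X_i-X_i^*|$$
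satisfies $E\Delta\le CnB^{1-\tau}$. An interval of length at most $N$ consists of at most $N/\ell$ complete blocks and two end pieces, each with truncated sum at most $4B$. Bennett's inequality and a union bound over intervals give
$$P(\Omega_{n,N}-\Delta>8B+Cu)\le4n^2\Big(1+\frac{uB}{NV}\Big)^{-u/B},\qquad u>0. \tag{5}$$

(a) Write $h=h_n$. Suppose first that $\gamma\ge(\beta+1)/(2\beta+1)$, that is, $\tau\ge2+1/\beta$. Then $nh^{2\beta+1}=\log n$. Take $B=h^{-\beta}$ and $u=zNh^\beta$. Both $B$ and $nB^{1-\tau}$ are at most $nh^{\beta+1}$, and (5) is at most $4n^{2-z\log(1+z)}$. Integration over $z\ge3$ proves the claim.

In the opposite case take $B=n^{1-\gamma}=nh^{\beta+1}$, so that $nB^{1-\tau}=B$. Here
$$NV/B^2\le C\{(nh^{2\beta+1})^{-1}+h\log n\}\le n^{-c}.$$
For $u=zB$ and $z\ge1$, (5) is at most $4n^{2-cz}$. Integration gives $E\Omega_{n,N}\le CB$.

(b) The same decomposition gives $E|S_n|\le C(B+nB^{1-\tau}+\sqrt{nV})$. Take $B=n^{1-\gamma}$.

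(c) Take $N=n$, $B=\sqrt n$ and $u=c\sqrt n\log n$ with $c$ small. Then (5) decreases faster than any power of $n$, and $P(\Delta>\sqrt n)\le Cn^{1-\tau/2}$ with $\tau>2$. ∎

### A FAMILY OF ERROR PROCESSES.

Let $\zeta_s$, $s\in\mathbb Z$, be i.i.d. random sequences, called pulses. Each is supported in $\{0,\dots,\ell-1\}$, is bounded by $H$, and is nonzero with probability at most $\lambda\le1/\ell$. Let $\varepsilon_t$ be $\sum_s\zeta_s(t-s)$ minus its mean. This process is strictly stationary, and
$$\alpha(k)\le\lambda(\ell-k)_+\le\lambda\ell^{r+1}k^{-r},\qquad E|\varepsilon_0|^q\le C_qH^q\lambda\ell. \tag{6}$$
Indeed, the past up to time 0 depends only on pulses with $s\le0$. Deleting these pulses changes $(\varepsilon_t)_{t\ge k}$ with probability at most $\lambda(\ell-k)_+$. The moment bound holds because a binomial variable with mean $\lambda\ell\le1$ has $q$th moment at most $C_q\lambda\ell$.

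Our main choice of parameters is
$$\ell=\lfloor n^{1/(r+1)}\rfloor,\qquad\lambda=\theta/n,\qquad H=\theta(n/\ell)^{1/q},\qquad0<\theta\le1. \tag{7}$$
It gives $\alpha(k)\le\theta k^{-r}$, $\|\varepsilon_0\|_q\le C\theta$ and $\lambda\ell H\asymp\theta^2n^{-\gamma}$. For a small fixed $\theta$ the process lies in $\mathcal E$.

When $\ell\le n$, only the pulses with $2-\ell\le s\le n$ affect the sample, and there are at most $2n$ of them. We repeatedly use that $(1-\lambda)^{2n}\ge1/16$ for $\lambda\le1/n$.

### PROOF OF THEOREM 1.

*Upper bound.* Let $h\to0$ and $nh\to\infty$, and put $u_t=(x_t-x)/h$. Uniformly in $x\in[0,1]$,
$$\frac1{nh}\sum_tu_t^iK(u_t)=f(x)\int_{-x/h}^{(1-x)/h}u^iK(u)\,du+o(1),\qquad0\le i\le2p+1. \tag{8}$$
The range of integration contains $[0,1]$ or $[-1,0]$, so the normalized moment matrix has a bounded inverse. The weights of $\hat m_{j,h}(x)$ are therefore $(nh^{j+1})^{-1}P_x(u_t)K(u_t)$, where the polynomial $P_x$ has bounded coefficients.

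These weights vanish outside $N\asymp nh$ consecutive indices, and their maximum and total variation are $O(1/(nh^{j+1}))$. They reproduce the $j$th derivative of polynomials of degree $p$. Taylor's formula and summation by parts give
$$\|\hat m_{j,h}-m^{(j)}\|\le Ch^{\beta-j}+\frac{C\,\Omega_{n,N}}{nh^{j+1}}.$$
Take $h=h_n$ and apply Proposition 1(a).

*Lower bound.* The inequality $R_n^{lin}\ge R_n\ge c\psi_n$ follows from the Gaussian lower bound in the proof of Theorem 4, applied with a small $v$.

For the other term use (7). With probability $\lambda$, let a pulse be $\pm H1_{[0,i)}$, with a fair sign. Its length $i$ equals $\ell$ with probability $1/2$ and is otherwise uniform on $\{1,\dots,\ell\}$.

Let a linear estimator have maximal risk $R<\infty$ over $\mathcal M$ under this process. Define
$$|z|_w=\sup_x\Big|\sum_{t=1}^nw_t(x)z_t\Big|,\qquad a_s=|1_{[s,s+\ell)}|_w+\frac1\ell\sum_{i=1}^{\ell-1}|1_{[s,s+i)}|_w.$$
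Take $m=0$ and keep only the outcomes in which exactly one of the relevant pulses is nonzero. This gives
$$R\ge c\lambda H\sum_sa_s. \tag{9}$$

Put $h=(\lambda\ell H)^{1/(\beta+1)}$, so that $h\to0$ and $\ell\le nh$. Fix a nonzero $C^\infty$ function $\phi$ supported in $(0,1)$. For small $c_0$, the functions
$$g_k(x)=c_0h^\beta\phi(x/h-k),\qquad0\le k<\lfloor1/h\rfloor,$$
belong to $\mathcal M$. Let $z^k_t=g_k(x_t)$, extended by zero outside $1\le t\le n$. By Jensen's inequality the uniform bias is at most $R$, so
$$|z^k|_w\ge ch^{\beta-j}-R. \tag{10}$$

We have $|z_t^k|\le Ch^\beta$ and $|z^k_{t+1}-z^k_t|\le Ch^\beta/\ell$. Summation by parts gives $|z^k1_{[s,s+\ell)}|_w\le Ch^\beta a_s$. Moreover $z^k=\ell^{-1}\sum_sz^k1_{[s,s+\ell)}$, and each interval $[s,s+\ell)$ meets the supports of a bounded number of the $z^k$. Hence (9) yields
$$\sum_k|z^k|_w\le\frac{Ch^\beta}\ell\sum_sa_s\le\frac{Ch^\beta R}{\lambda\ell H}=\frac{CR}h.$$
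Summing (10) over $k$, we obtain
$$R\ge c(\lambda\ell H)^{(\beta-j)/(\beta+1)}. \tag{11}$$
This argument used only $\lambda\le1/n$, $\ell\le nh$ and $h\to0$. With (7), it proves the theorem. ∎

### PROOF OF THEOREM 2.

(a) Let $\varepsilon^{(i)}$, $i\ge1$, be independent processes of the kind just used, with $(n,\theta)$ in (7) replaced by $(2^i,\theta/i^2)$. Their sum converges almost surely and in $L^q$, with norm at most $C\theta$. The deletion argument for (6) bounds its mixing coefficients by $C\theta k^{-r}$. It therefore lies in $\mathcal E$ for small $\theta$.

By Jensen's inequality, adding independent centered noise cannot decrease the risk of a linear estimator. For $2^{i-1}<n\le2^i$, apply (11) to $\varepsilon^{(i)}$, for which $\lambda\ell H\asymp n^{-\gamma}\log^{-4}n$.

(b) Take $m(x)=c_0x^\beta$ and the process from the proof of Theorem 1. With probability at least $c$, the sample contains exactly one pulse, of length $\ell$ and starting at some $s\in[n/3,n/2]$. We work on this event. The expansions below are uniform over $h\in[h_n^-,h_n^+]$.

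The window at $x=0$ contains no noise. By (8), the error there is $c_0j!h^{\beta-j}(d_j+o(1))$, where $u^\beta-\sum_{i\le p}d_iu^i$ is the monic orthogonal polynomial for the weight $K$ on $[0,1]$. All its roots are positive, so $d_j\ne0$. The uniform error is thus at least $ch^{\beta-j}$.

At interior points, the weights for $|u_t|\le1$ are
$$(nh^{j+1}f(x))^{-1}\{P(u_t)K(u_t)+o(1)\}$$
for a fixed nonzero polynomial $P$. Choose $u_0$ near the right end of the support of $K$, so that $PK$ is nonzero at $u_0$ and does not change sign to its right. At $x=x_s-u_0h$, the pulse contributes at least $cHh^{-j}\min\{1,\ell/(nh)\}$ in absolute value, and the bias is at most $Ch^{\beta-j}$.

Combining the two points gives
$$\|\hat m_{j,h}-m^{(j)}\|\ge c\big(h^{\beta-j}+Hh^{-j}\min\{1,\ell/(nh)\}\big)\ge c(\ell H/n)^{(\beta-j)/(\beta+1)}.$$
Since $\ell H/n\asymp n^{-\gamma}$, the claim follows. ∎

### PROOF OF PROPOSITION 2.

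Let $\mathrm{win}_M(z_1,\dots,z_J)$ be the mean of the $z_i$ after each is clipped to $[\mathrm{med}-2M,\mathrm{med}+2M]$, where $\mathrm{med}$ is their median. This is a location statistic, and compositions of location statistics are again location statistics.

**LEMMA 1.** Let $Z_1,\dots,Z_J$ be identically distributed and $\alpha$-separated. Put $\pi=P(|Z_1|>M)$ and $U_i=Z_i1\{|Z_i|\le M\}$, and let $1\le k<J/2$. There are independent copies $U_i^*$ of $U_1$ such that $W=J^{-1/2}\sum_i(U_i^*-EU_1)$ satisfies
$$P\Big(\big|\sqrt J(\mathrm{win}_M(Z)-EU_1)-W\big|>\frac{3kM}{\sqrt J}\Big)\le J^k(\pi^k+k\alpha)+4J\alpha.$$

*Proof.* By F.2, fewer than $k$ of the $|Z_i|$ exceed $M$, except with probability $J^k(\pi^k+k\alpha)$. In that case the median lies in $[-M,M]$. The values in $[-M,M]$ are not clipped, and the others are clipped into $[-3M,3M]$. Hence $|J\,\mathrm{win}_M(Z)-\sum U_i|\le3(k-1)M$. By F.2 and Markov's inequality, $\sum|U_i-U_i^*|\le M$ except with probability $4J\alpha$. ∎

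For large $b$ put
$$J=\lceil\log^6b\rceil,\qquad d=\lfloor b/J\rfloor,\qquad a=d-\lceil d/\log^2b\rceil. \tag{12}$$
The *sub-blocks* of $\{1,\dots,b\}$ are the first $a$ indices of each of $J$ consecutive stretches of length $d$. Statistics of successive sub-blocks are $\alpha_b$-separated, where
$$\alpha_b\le Cb^{-r}\log^{8r}b.$$
Also $\rho:=\sqrt{b/(aJ)}=1+O(\log^{-2}b)$.

Let $\nu=\min(r/2,1/8)$. We choose a large $b_0$ and then a large $C_1$. For $3\le b<b_0$, let $T_b^0$ be the sample mean. For $b\ge b_0$, let $T^0_b$ be $\mathrm{win}_{C_1\sqrt{\log a/a}}$ applied to the $J$ values of $T_a^0$ on the sub-blocks.

We claim that there are numbers $\mu_b^0$ for which $Z^{(b)}=\sqrt b\,(T_b^0-\mu_b^0)/C_1$ satisfies
$$P(|Z^{(b)}|>\sqrt{\log b})\le b^{-\nu},\qquad\big\|Z^{(b)}1\{|Z^{(b)}|\le\sqrt{\log b}\}\big\|_2\le1-\frac1{\log b}. \tag{13}$$
For $b<b_0$ take $\mu_b^0=0$. Since $E|Z^{(b)}|\le\sqrt{b_0}A^{1/q}/C_1$, both inequalities hold if $C_1$ is large.

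Let $b\ge b_0$ and assume (13) for $a$. Apply Lemma 1 to the $J$ copies of $Z^{(a)}$, with $M=\sqrt{\log a}$ and $k=2$. Set $\mu_b^0=\mu_a^0+C_1EU_1/\sqrt a$. Then
$$|Z^{(b)}|\le\rho\,(|W|+6\log^{-5/2}b)$$
outside an event of probability at most $J^2(a^{-2\nu}+2\alpha_b)+4J\alpha_b\le b^{-3\nu/2}$.

We have $\|W\|_2\le1-1/\log a$, and the summands of $W$ are bounded by $2\log^{-5/2}b$. Bernstein's inequality gives $P(|W|>0.9\sqrt{\log b})\le2b^{-1/3}$. Since $b^{-3\nu/2}+2b^{-1/3}\le b^{-\nu}$, the first part of (13) follows.

The norm in the second part is at most
$$\rho\Big(1-\frac1{\log a}+6\log^{-5/2}b\Big)+b^{-3\nu/4}\sqrt{\log b}\le1-\frac1{\log a}+\frac C{\log^2b}.$$
This is at most $1-1/\log b$, because $1/\log a-1/\log b\ge\log J/\log^2b$ and $J\to\infty$. None of the requirements on $b_0$ involves $C_1$, so the induction is complete.

Finally, fix an integer $k\ge r/\nu$ and put $b'=\lfloor b/(4k)\rfloor$. Let $T_b$ be the median of $T^0_{b'}$ over $2k-1$ stretches of length $b'$ separated by gaps of length $b'$. Set $\mu_b=\mu^0_{b'}$. The median deviates from $\mu_b$ by more than $C_1\sqrt{\log b'/b'}$ only if $k$ of its arguments do. By F.2, this has probability at most $4^k\{(b')^{-k\nu}+k\alpha(b')\}\le Cb^{-r}$. ∎

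### PROOF OF THEOREM 3.

**LEMMA 2.** Let $g^{(p)}$ be $C_2$-Lipschitz on an interval containing $x$. Suppose that $|g|\le C_2\Delta^\beta$ at $\beta$ points of this interval, which lie within $C_2\Delta$ of $x$ and are at least $\Delta/C_2$ apart. Then $|g^{(i)}(x)|\le C\Delta^{\beta-i}$ for $0\le i\le p$, where $C$ depends only on $C_2$ and $p$.

*Proof.* The Taylor polynomial of degree $p$ at $x$ is $O(\Delta^\beta)$ at these $p+1$ points. Lagrange's formula bounds its derivatives at $x$. ∎

*Upper bound.* For the scales used in (4), $\sqrt{\log b/b}\le(b/n)^\beta$. Proposition 2 and stationarity give
$$P(m\notin\mathcal C_b)\le Cnb^{-1-r}. \tag{14}$$
By (3) and the intermediate value theorem, for any $m_1,m_2\in\mathcal M$ there are points $\xi_i\in I_i$ with
$$T_{b,i}(m_2)-T_{b,i}(m_1)=(m_1-m_2)(\xi_i). \tag{15}$$

Let $b^*$ be the least scale with $m\in\mathcal D_{b^*}$. Then $b^*\le n$, and both $m$ and $\tilde m$ lie in $\mathcal C_{b^*}$. Put $g=\tilde m-m$.

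If $k_{b^*}\ge2\beta$, then (15) shows that the values $g(\xi_i)$ differ by at most $4C_0(b^*/n)^\beta$. The cells have lengths of order $b^*/n$. Apply Lemma 2 to $g-g(\xi_1)$, using every second cell near $x$. For a constant function $g_0$ we obtain
$$\|(g-g_0)^{(j)}\|\le C(b^*/n)^{\beta-j}. \tag{16}$$
If $k_{b^*}<2\beta$, then (16) holds with $g_0=0$, since $\mathcal M$ is bounded in $C^p[0,1]$.

Except at the smallest scale, $b^*=b$ implies $m\notin\mathcal C_{b/2}$. By (14),
$$E(b^*/n)^{\beta-j}\le C\psi_n+C\sum_{b=2^i\le n}(b/n)^{\beta-j}\min(1,nb^{-1-r}).$$
Bounding $(b/n)^{\beta-j}$ by $b/n$ and splitting at $b=n^{1/(r+1)}$ shows that the sum is $O(n^{-r/(r+1)})$ for every $j$. For $j<p$ it is also at most
$$n^{-1}\sum_{b=2^i\le n}b^{1-r}=O(n^{-r}+n^{-1}\log n).$$
This proves the upper bound for $j\ge1$.

For $j=0$, (4) gives $\|\hat m_0-m\|\le2\|g-g_0\|+|S_n|/n$. Now use Proposition 1(b) and $\gamma<r/(r+1)$.

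*Lower bound.* The term $\psi_n$ again comes from the Gaussian bound below. Let an estimator have maximal risk $R$. The zero process belongs to $\mathcal E$, so on noiseless data from any function in $\mathcal M$ the estimator has error at most $R$.

For $j=0$, use (7) with pulses equal to $H1_{[0,\ell)}$ with probability $\lambda$, and take $m\equiv\lambda\ell H$. With probability at least $1/16$ all observations are zero, which is the noiseless sample from the zero function. Hence $R\ge(\lambda\ell H-R)/16$, and $R\ge cn^{-\gamma}$.

For $j\ge1$, let $n^{1/(r+1)}\le\ell\le n/2$, and put $\lambda=\theta\ell^{-1-r}$ and $H=\theta(\ell/n)^\beta$. Let a pulse equal each of $\pm H\phi(\cdot/\ell)$ with probability $\lambda/2$. By (6) the process lies in $\mathcal E$ for small $\theta$. For $1\le s\le n-\ell$ define
$$g_s(x)=H\phi\Big(\frac{(n-1)F(x)+1-s}\ell\Big).$$
Since $F\in C^{p+1}$, we have $g_s\in\mathcal M$ for small $\theta$. The function $g_s$ has height $cH$, is supported in an interval of length $O(\ell/n)$, and vanishes near the ends of that interval. Therefore $\|g_s^{(j)}\|\ge c(\ell/n)^{\beta-j}$.

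Take $m=0$. If the only relevant nonzero pulse is a positive one at $s$, the data are exactly the noiseless sample from $g_s$. Thus
$$R\ge(n-\ell)\frac\lambda{32}\{c(\ell/n)^{\beta-j}-R\}.$$
Since $n\lambda\le1$, it follows that $R\ge cn\ell^{-1-r}(\ell/n)^{\beta-j}$. Take $\ell=\lceil n^{1/(r+1)}\rceil$ for $j=p$, and $\ell=\lfloor n/2\rfloor$ for $j<p$. ∎

### PROOF OF THEOREM 4.

Lemma 2 shows that the functions in the definition of $\kappa$ have uniformly bounded derivatives of orders $0,\dots,p$. In particular $0<\kappa<\infty$. Define $h$ and $\Lambda$ by
$$\Lambda=nf_0L^2h^{2\beta+1}=\frac{2v\log n}{2\beta+1}.$$
Then $\Lambda\sim2v\log(1/h)$, and the claim is $R_n(v)\sim\kappa Lh^{\beta-j}$. Fix $0<\delta<1/4$.

*Gaussian lower bound.* This is the classical argument of Korostelev and Donoho. It holds for any $v>0$ and does not use $q$ or $r$.

Multiply a nearly extremal function by a slowly varying cutoff and by a constant slightly below one. We obtain a compactly supported $G$ with $G^{(p)}$ 1-Lipschitz, $\int G^2<1$ and $G^{(j)}(0)>(1-\delta)\kappa$. On some fixed interval, $f\int G^2\le(1-2c_1)f_0$ with $c_1>0$.

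Place in that interval at least $c/h$ functions $g_i=Lh^\beta G((\cdot-z_i)/h)$ with disjoint supports. For all signs $\omega_i$, the function $\sum\omega_ig_i$ belongs to $\mathcal M$. Take independent fair signs and independent $N(0,v)$ errors.

An estimator with uniform error below $(1-\delta)\kappa Lh^{\beta-j}$ reveals every sign. The probability of guessing all signs is at most $\prod_i\Phi(s_i)$, where $\Phi$ is the standard normal distribution function and
$$s_i^2=v^{-1}\sum_tg_i(x_t)^2\le2(1-c_1)\log(1/h).$$
Since $1-\Phi(s_i)\ge h^{1-c_1+o(1)}$, the product tends to zero. The maximal risk is therefore at least $(1-\delta-o(1))\kappa Lh^{\beta-j}$.

*Tails of the block statistics.* Fix a small $\eta>0$, and put $D=\lceil\eta^{-2}\rceil$ and $b=\lfloor\eta nh\rfloor$. With the notation (12), redefine $T_b$ as $\mathrm{win}_{\log a/\sqrt a}$ of the sub-block means.

Apply Lemma 1 with $Z_i$ equal to $\sqrt a$ times these means and with $M=\log a$. By F.1, $EZ_1^2\le v+o(1)$ uniformly over the class. By Proposition 1(c), $\pi=O(a^{-c})$. Since $EZ_1=0$, we have $|EU_1|\le(\pi EZ_1^2)^{1/2}$, and so $\sqrt J\,EU_1\to0$. With $k$ fixed and large, Lemma 1 gives
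$$\sqrt b\,|T_b|\le(1+o(1))|W|+o(1)$$
outside an event of probability at most $b^{-r+o(1)}$.

Here $r>1$ and $b=h^{-2\beta+o(1)}$. Hence this probability and $\alpha_b$ are both $O(h^{2\beta+c_2})$ for some $c_2\in(0,1)$. The summands of $W$ are $O(\log^{-2}b)$. For each fixed $u\ge0$, Bernstein's inequality gives
$$P(bT_b^2\ge u\Lambda)\le h^{u+o(1)}+O(h^{2\beta+c_2}).$$

Call $2D+1$ consecutive blocks a *window*, and let $Q(m_1)$ be the sum of $bT_{b,i}(m_1)^2$ over a window. Each block ends with an unused gap, so the $T_{b,i}(m)$ are $\alpha_b$-separated.

Fix $u>0$ and a small $e>0$ dividing $u$. If $Q(m)>u\Lambda$, there are multiples $u_i\in[0,u]$ of $e$ with $bT_{b,i}(m)^2\ge u_i\Lambda$ and $\sum u_i\ge u-(2D+1)e$. Apply F.2 to each of the finitely many choices of the $u_i$. Since $e$ is arbitrary,
$$P(Q(m)>u\Lambda)\le h^{u+o(1)}+O(h^{2\beta+c_2}). \tag{17}$$

*The estimator.* Let $\mathcal B_2$ consist of the $m_1\in\mathcal M$ with $Q(m_1)\le(2\beta+1)\Lambda$ in every window. Let $\mathcal B_1$ consist of those with $Q(m_1)\le(1+\delta)\Lambda$ in every window and with $|T_{b,i}(m_1)|\le(b/n)^\beta$ for all blocks of the first and last windows.

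There are $O(1/h)$ windows, and $b(b/n)^{2\beta}/\Lambda$ has a positive limit. Hence (17) gives
$$P(m\notin\mathcal B_1)=o(1),\qquad P(m\notin\mathcal B_2)=O(h^{2\beta-1+c_2})=o(h^\beta). \tag{18}$$
Let $\hat m_j(x)$ be the midpoint of the range of $m_1^{(j)}(x)$ over the first nonempty set among $\mathcal B_1\subset\mathcal B_2\subset\mathcal M$. Its error is always bounded. By (15) and Lemma 2, the error is $O(h^{\beta-j})$ when $m\in\mathcal B_2$.

In view of (18), it remains to prove the following. If $\eta$ is small enough, then for all $m_1,m_2\in\mathcal B_1$ the function $g=(m_1-m_2)/2$ satisfies
$$\|g^{(j)}\|\le(1+2\delta)\kappa Lh^{\beta-j}. \tag{19}$$

Suppose first that $x$ is not in the central cell of any window. The constraints on the first and last windows, together with (15) and Lemma 2, give $|g^{(j)}(x)|\le C(\eta h)^{\beta-j}$, with $C$ independent of $\eta$. This suffices for small $\eta$.

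Now let $x$ lie in the central cell of a window. By (15) and the triangle inequality, $\sum bg(\xi_i)^2\le(1+\delta)\Lambda$ over that window. Put $G(y)=g(x+hy)/(Lh^\beta)$, whose $p$th derivative is 1-Lipschitz. Since $|I_i|\le b/((n-1)f_0)$,
$$\sum_i\frac{|I_i|}h\,G\Big(\frac{\xi_i-x}h\Big)^2\le1+2\delta. \tag{20}$$
This is a Riemann sum of mesh at most $C\eta$ over an interval containing $[-c/\eta,c/\eta]$.

Suppose that functions satisfying (20) had $|G^{(j)}(0)|>(1+2\delta)\kappa$ along a sequence $\eta\to0$. By (20), every fixed unit interval would eventually contain a point where $G^2\le3$. Lemma 2 and the Arzelà–Ascoli theorem would give a subsequence converging locally in $C^p$. Its limit would have a 1-Lipschitz $p$th derivative, with $\int G^2\le1+2\delta$ and $|G^{(j)}(0)|\ge(1+2\delta)\kappa$. Dividing by $\pm\sqrt{1+2\delta}$ would contradict the definition of $\kappa$.

This proves (19). Since $\delta$ is arbitrary, the theorem follows. ∎

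## BIBLIOGRAPHY

- Brown, L.D., Cai, T.T. and Zhou, H.H. (2008). "Robust nonparametric estimation via wavelet median regression," *Ann. Stat.*, **36**, 2055–2084.
- Chen, X. and Christensen, T.M. (2015). "Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions," *J. of Econometrics*, **188**, 447–465.
- Davies, P.L. and Kovac, A. (2001). "Local extremes, runs, strings and multiresolution," *Ann. Stat.*, **29**, 1–65.
- Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R.I. (2016). "Sub-Gaussian mean estimators," *Ann. Stat.*, **44**, 2695–2725.
- Donoho, D.L. (1994). "Asymptotic minimax risk for sup-norm loss: solution via optimal recovery," *Probab. Theory Relat. Fields*, **99**, 145–170.
- Francisco-Fernández, M. and Vilar-Fernández, J.M. (2001). "Local polynomial regression estimation with correlated errors," *Comm. in Statist., Theory and Methods*, **30**, 1271–1293.
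- Hansen, B.E. (2008). "Uniform convergence rates for kernel estimation with dependent data," *Econometric Theory*, **24**, 726–748.
- Korostelev, A.P. (1993). "An asymptotically minimax regression estimator in the uniform norm up to exact constant," *Theory Prob. Appl.*, **38**, 737–743.
- Masry, E. (1996). "Multivariate local polynomial regression for time series: uniform strong consistency and rates," *J. Time Ser. Anal.*, **17**, 571–599.
- Matsuoka, D.H. and Torrent, H.S. (2026). "Uniform convergence of kernel averages under fixed design with heterogeneous dependent data," arXiv:2603.04681.
- Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*, Berlin, Springer.
- Rousseeuw, P.J. and Bassett, G.W. (1990). "The remedian: a robust averaging method for large data sets," *J. Am. Stat. Assoc.*, **85**, 97–104.
- Stone, C.J. (1982). "Optimal global rates of convergence for nonparametric regression," *Ann. Stat.*, **10**, 1040–1053.
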